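# A Quantum Interior Point Method with a Superpolynomial Black-Box Speedup over Classical Algorithms with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric conic optimization with $m$ dual variables is considered when the analytic center is known and the constraint matrix is accessible only through a black box that evaluates $y\mapsto A^\top y$ with small relative error. A quantum interior point method is given that uses no quantum linear systems algorithm, tomography, or QRAM. If the eigenvalues of the Newton matrices form a bounded number of clusters of bounded width, its cost is polylogarithmic in the condition number. On a family of problems over one second-order cone, and for any fixed $\gamma\in(0,1)$, it uses $\widetilde{\mathcal O}(m)$ qubits and $\mathcal O(m^{1+\gamma})$ gates. With the same black box, every classical algorithm with $m^{2-\gamma}$ bits of memory needs $m^{\Omega(\log m/\log\log m)}$ queries.

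**Keywords** Interior point method · Symmetric conic optimization · Quantum gradient estimation · Inexact oracle · Memory–query tradeoff

**MSC Codes** 90C51, 90C25, 68Q12, 68Q17

## Introduction

Let $\mathcal J$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with identity $e$ and cone of squares $\mathcal K$. For a linear map $A:\mathcal J\to\mathbb R^m$ and a vector $b\in\mathbb R^m$, consider the symmetric conic optimization (SCO) problems

$$z^*=\min_x\{\langle e,x\rangle : Ax=b,\ x\in\mathcal K\},\tag{1}$$

$$z^*=\max_y\{b^\top y : s(y):=e-A^\top y\in\mathcal K\}.\tag{2}$$

It is assumed throughout that

$$Ae=0,\qquad I\preceq AA^\top\preceq\kappa I,\qquad \|b\|=1.\tag{3}$$

The first condition places the analytic center at $y=0$, as in Karmarkar's canonical form. For $\epsilon\in(0,1)$, an *$\epsilon$-optimal solution* is a feasible $y$ with $b^\top y\ge(1-\epsilon)z^*$.

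Quantum interior point methods (QIPMs) began with Kerenidis and Prakash [16]. An inexact-feasible variant was developed for semidefinite optimization in [5], and Augustino and Terlaky [6] carried it over to symmetric cones. These methods keep the Newton system in quantum random access memory (QRAM), solve it with a quantum linear systems algorithm (QLSA), and read out the step by tomography. Their cost is at least linear in a condition number. The conclusion of [6] asks how to mitigate this dependence and suggests looking for QIPMs that do without QLSAs. Work in these directions includes iterative refinement [21], preconditioning [27], Hamiltonian simulation of the central path [4], and row sampling for tall linear problems [2]. The running time gains sought in these works are polynomial.

The situation is similar for black-box convex optimization. Quantum algorithms need $\widetilde{\mathcal O}(m)$ membership queries [9, 24], classical algorithms need $\widetilde{\mathcal O}(m^2)$ [17], and nearly matching lower bounds are now known [3, 10, 25]. All of these algorithms store an $m\times m$ matrix. This article shows that the quantum advantage can be far larger when there is no room for such a matrix.

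Suppose that $A$ is accessible only through approximations of $A^\top y$ with relative error $\beta$, and put $L=\log_2(2mr\kappa/\epsilon)$. Two results are proved.

1. Assume that the eigenvalues of each Newton matrix on the central path lie in $P$ intervals, each with endpoint ratio at most $w$, and that $\beta\le(2mrwPL/\epsilon)^{-CP^2}$ for an absolute constant $C$. Then a QIPM finds an $\epsilon$-optimal solution with $\sqrt r\,(C(w+P)L)^{2P+1}$ queries (Theorem 3). For second-order cones it uses $n\cdot\mathrm{poly}(w,P,L)$ qubits.
2. For every $\beta\le 1/2$ there are such problems, over one second-order cone and with constant $w$ and $\epsilon$, on which every classical algorithm with $M$ bits of memory needs $(m^2/(200P^3M))^{P-1}$ queries, provided that $m\le M\le m^2/(200P^3)$ (Theorem 1).

Together they give a speedup in total running time of arbitrarily large polynomial degree for constant $P$, and a superpolynomial speedup for slowly growing $P$ (Corollary 1). To the author's knowledge, no such separation was known for convex optimization with a classical output. It is a black-box result, and the restriction on classical memory cannot be dropped (Remark 1).

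The mechanism is as follows. With relative error, a cluster of small eigenvalues is visible only on vectors from which the larger clusters have been filtered out. Filtering requires products with the adjoint map. A classical algorithm pays about $m$ evaluations for such a product. If it cannot store the filter, it pays this factor again for every cluster. A quantum algorithm pays a constant factor each time.

Several ideas are borrowed. The basic quantum step is Jordan's gradient estimation [13, 14], and transposition of a linear map by Fourier transforms appears in [11]. Compounding such a speedup by recursion is the idea behind recursive Fourier sampling [7]. Nested iterations for clustered spectra, with a cost that is a product of logarithms, were studied by Kelner et al. [15]. Memory–query tradeoffs were posed as a problem in [26] and established in [19, 20], among other works. The lower bound below uses the principle of Marsden et al. [19] that a small memory holds few vectors near a random kernel. It also uses the layered subspaces and nested time periods of Blanchard [8]; see also [28]. Those last two works concern feasibility problems, and the oracle in [8] changes over time. Here the oracle is fixed and an interior point is given.

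The next section fixes the model. Section "Classical Algorithms with Limited Memory" proves the lower bound, section "Technical Results" builds the quantum Newton solver, and section "A QIPM Without QRAM" gives the algorithm and the separation.

## Preliminaries

### Notation

The letter $C$ denotes a sufficiently large absolute constant, and $\widetilde{\mathcal O}$ hides powers of $\log m$. For $H\succ0$, write $\|x\|_H=(x^\top Hx)^{1/2}$. The algebra $\mathcal J$ carries the inner product $\mathrm{tr}(u\circ v)$ and the associated norm. The eigenvalues of the quadratic representation $Q_v$ are products of two eigenvalues of $v$ [12].

### The Central Path

By (3), every feasible $y$ has $\mathrm{tr}\,s(y)=r$. Hence $\lambda_{\max}(s(y))\le r$ and $\|y\|\le\|A^\top y\|\le r$. Since $b/\sqrt\kappa$ is feasible, $\kappa^{-1/2}\le z^*\le r$.

The central point $y(\mu)$ minimizes

$$f_\mu(y)=-b^\top y/\mu-\ln\det s(y).$$

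The gradient of $f_\mu$ is $-b/\mu+As^{-1}$, and its Hessian is the *Newton matrix* $H(y)=AQ_{s^{-1}}A^\top$. Also, $\|As^{-1}\|_{H(y)^{-1}}\le\sqrt r$. Put $\omega(u)=u-\ln(1+u)$ and $\omega_*(u)=-u-\ln(1-u)$.

**Lemma 1 (Section 4.1 in [22])** *Let $y$ be strictly feasible, with Newton decrement $\nu=\|\nabla f_\mu(y)\|_{H(y)^{-1}}$ and gap $\Delta=f_\mu(y)-f_\mu(y(\mu))$.*

*(a) $\omega(\nu)\le\Delta$. If $\nu<1$, then $\Delta\le\omega_*(\nu)$ and $\|y-y(\mu)\|_{H(y)}\le\nu/(1-\nu)$.*

*(b) If $\nu<1$, the decrement after a full Newton step is at most $\nu^2/(1-\nu)^2$.*

*(c) If $\|v\|_{H(y)}\le\rho<1$, then $f_\mu(y+v)\le f_\mu(y)+\nabla f_\mu(y)^\top v+\omega_*(\rho)$ and $(1-\rho)^2H(y)\preceq H(y+v)\preceq(1-\rho)^{-2}H(y)$.*

In case (c) one also has $(1-\rho)s(y)\preceq s(y+v)\preceq(1+\rho)s(y)$, because $\|v\|_{H(y)}=\|Q_{s^{-1/2}}A^\top v\|$.

At a central point, $x(\mu)=\mu s^{-1}$ is feasible for (1) and has trace $b^\top y(\mu)+r\mu$. Therefore

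$$z^*\le b^\top y(\mu)+r\mu,\qquad \lambda_{\min}(s(y(\mu)))\ge (r+z^*/\mu)^{-1}.\tag{4}$$

**Definition 1** Problem (2) is *$(P,w)$-clustered* at accuracy $\epsilon$ if, for each $\mu\ge\epsilon z^*/(5r)$, the spectrum of $H(y(\mu))$ is covered by $P$ intervals of the form $[\theta/w,\theta]$.

The intervals may depend on $\mu$, may be arbitrarily far apart, and are not known to the algorithm. Spectra of this shape are familiar from interior point methods near optimality [1].

### Inexact Access to the Constraints

**Definition 2** A *$\beta$-oracle* is a fixed function $\tilde a:\mathbb Q^m\to\mathcal J$ such that

$$\|\tilde a(y)-A^\top y\|\le\beta\|A^\top y\|\quad\text{for all }y.$$

An algorithm knows $\mathcal J$, $b$ and the numerical parameters, and it must succeed for every $\beta$-oracle. It has no other access to $A$. A quantum query is the map $|y\rangle|z\rangle\mapsto|y\rangle|z\oplus\tilde a(y)\rangle$, with the answer truncated to the word length in use and overflow flagged.

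A *classical algorithm with $M$ bits of memory* retains at most $M$ bits between queries. It may read each answer in full, perform unlimited computation between queries, and consult a step counter and an unlimited random string for free. Its output may depend on the entire transcript.

### Estimating a Linear Functional with a Quantum Computer

A *procedure* is a unitary circuit that is controlled on its input. It acts on output, garbage and scratch registers, all initially zero. It has *failure amplitude* $\delta$ if, for every admissible input, the component of the final state with an invalid output or nonzero scratch has norm at most $\delta$. The same bound then holds for superpositions of admissible inputs.

Procedures that run in sequence may share scratch, and their failure amplitudes add. Garbage is kept until an enclosing procedure is reversed.

The following is a form of Jordan's algorithm [14]. For $\delta_0\in(0,1)$, put $K=1000\,m^{3/2}/\delta_0^3$.

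**Lemma 2** *Let $g\in\mathbb R^m$ satisfy $\|g\|\le1$; it may depend on a further input. Suppose that a procedure $F$ with failure amplitude $\delta$ returns $g^\top z$ to within $\alpha\le1/K$ for $z\in[0,1]^m$. Then $g$ can be returned to within Euclidean distance $K\alpha$, with failure amplitude $2\delta+\delta_0$, using $F$ once and $F^{-1}$ once. All working registers of $F$ are scratch for the new procedure.*

***Proof*** Let $c=\lceil16m/\delta_0^2\rceil$, and let $N$ be the least power of two with $N\ge4\sqrt m\,c/(K\alpha)$. Prepare the uniform superposition over $j\in\{0,\dots,N-1\}^m$. Run $F$ on $z=j/N$, multiply by $\exp(2\pi\mathrm iNv/4)$, where $v$ is the output, and run $F^{-1}$.

Compare the result with the state that has phases $\exp(2\pi\mathrm i\,g^\top j/4)$ and all working registers of $F$ equal to zero. The distance is at most $2\delta+\pi N\alpha/2\le2\delta+\delta_0/4$.

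The latter state is a product of $m$ phase estimation states. Inverse Fourier transforms estimate each $g_i/4$ to within $c/N$, except with probability $1/c$ [23, Section 5.2]. Thus the estimate of $g$ has error at most $4\sqrt m\,c/N\le K\alpha$, outside a component of norm $\sqrt{m/c}\le\delta_0/4$. The remaining $\delta_0/2$ covers gate synthesis. □

## Classical Algorithms with Limited Memory

### The Hard Instances

Let $P\ge2$, $m\ge200P^3$ and $0<\beta\le1/2$. Define

$$d=\lfloor m/P\rfloor,\qquad \zeta=\beta/m^{P+3},\qquad R=m^{2P+11}/\beta^2,\qquad \sigma_p=R^{P-p}\quad(0\le p\le P).$$

Split the $m$ coordinates into $P$ blocks, the first $P-1$ of size $d$. Let $D$ be diagonal with entries $\sigma_p$ on block $p$. For an orthogonal matrix $O$, put $B=DO$ and consider

$$\max\{y_1:\|By\|\le1\}.\tag{5}$$

This is problem (2) for the second-order cone in $\mathbb R^{m+1}$, with $r=2$ and $A^\top y=(0,By)$. In the trace inner product $AA^\top=2B^\top B$, so (3) holds with $\kappa=2R^{2P-2}$.

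For $\epsilon=1/2$, inequality (4) puts the eigenvalues of $s(y(\mu))$ in $[1/24,2]$ over the range of Definition 1. Hence $\frac14AA^\top\preceq H(y(\mu))\preceq576\,AA^\top$. Since $AA^\top$ has $P$ distinct eigenvalues, problem (5) is $(P,2304)$-clustered.

Let $O$ be Haar distributed. Write $E_p$ for the subspace that $O$ maps onto block $p$, and $\Pi_p$ for the orthogonal projector onto $E_p$.

The oracle rounds $a=By$ at random. For each rational $y\ne0$, draw independent uniform numbers $U_0,\dots,U_m\in[0,1)$ once and for all, and set

$$j=\lfloor\log_2\|a\|+U_0\rfloor,\qquad \Delta_j=2^j\beta/(2\sqrt m),\qquad k_i=\lfloor a_i/\Delta_j+U_i\rfloor.$$

Then $\tilde a(y)=(0,\Delta_jk_1,\dots,\Delta_jk_m)$, with $\tilde a(0)=0$, is a $\beta$-oracle. The classical algorithm may be given the whole tuple $(j,k_1,\dots,k_m)$, whose law is denoted by $\mathsf P_a$.

**Lemma 3** *There are probability distributions $\mathsf Q_{a'}$, depending only on $a'$, such that $\mathsf P_a\le\exp(m^{-P})\,\mathsf Q_{a'}$ pointwise whenever $a\neq0$ and $\|a-a'\|\le\zeta\|a\|$.*

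***Proof*** The probability that $\lfloor u+U\rfloor=k$ is $(1-|u-k|)_+$. If $|u-u'|\le\eta\le1$, this is at most

$$(1-|u'-k|)_++\eta\,\mathbf 1[|u'-k|<2].$$

These weights depend only on $u'$ and sum to at most $1+4\eta$.

Take $\eta=4\sqrt m\,\zeta/\beta$. The numbers $\log_2\|a\|$ and $\log_2\|a'\|$ differ by at most $\eta$. So do $a_i/\Delta_j$ and $a_i'/\Delta_j$, for each $j$ that is possible under $\mathsf P_a$. Let $\mathsf Q_{a'}$ draw $j$, and then each $k_i$, from the normalized weights. The likelihood ratio is at most $(1+4\eta)^{m+1}\le\exp(m^{-P})$. □

### What a Sequence of Queries Reveals

**Lemma 4** *Let $1\le k\le q\le d/4$. Let $Z$ consist of $d$ fixed rows of a uniformly random matrix with $q$ orthonormal columns in $\mathbb R^{m'}$, where $2d\le m'\le m$. The probability that $Z$ has at least $k$ singular values below $\rho=1/(20m)$ is at most $2^{-kd}$.*

***Proof*** Project a uniform unit vector of $\mathbb R^N$ onto a fixed subspace of dimension $l\le N-2$. The projection has density at most $(N/2\pi)^{l/2}$. Its norm is therefore at most $u$ with probability at most

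$$(u\sqrt N)^l.\tag{6}$$

Fix orthonormal $c_1,\dots,c_k\in\mathbb R^q$ and expose their images under the random matrix one at a time. Each image is uniform on the unit sphere orthogonal to the earlier ones. That orthogonal complement meets the $d$ chosen coordinates in dimension at least $d-k$. By (6),

$$\Pr[\|Zc_i\|\le2\rho\text{ for all }i]\le(2\rho\sqrt m)^{k(d-k)}.$$

The orthonormal $k$-frames of $\mathbb R^q$ contain a $\rho$-net, in the maximum column norm, of size at most $(3/\rho)^{kq}$. Since $\|Z\|\le1$, a union bound over the net gives at most $(24\rho^2m^{3/2})^{kd/4}\le2^{-kd}$. □

Fix $p<P$, let $V=E_p\oplus\dots\oplus E_P$, and let $\Pi_V$ be its projector. To a sequence of submitted vectors attach an orthonormal *list* $v_1,v_2,\dots$ in $V$, initially empty. Zero and repeated vectors are ignored. For a new vector $y$, let $y^\perp$ be the component of $\Pi_Vy$ orthogonal to the current list. Append $y^\perp/\|y^\perp\|$ to the list if

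$$\sigma_p\|y^\perp\|>\tfrac\zeta2\|B(y-y^\perp)\|.$$

Since $\|By^\perp\|\le\sigma_p\|y^\perp\|$, it follows that

$$\sigma_p\|y^\perp\|>\tfrac\zeta3\|By\|\ \text{ if a vector is appended},\qquad \sigma_p\|y^\perp\|\le\zeta\|By\|\ \text{ otherwise}.\tag{7}$$

If the final list has fewer than $q$ members, extend it by a fixed rule that depends only on $V$ and the list. Put $Z=\Pi_p[v_1,\dots,v_q]$.

**Lemma 5** *Fix a deterministic strategy, with unlimited memory, that makes at most $m^P$ queries and may then submit one unanswered vector. For $1\le k\le q\le d/4$, the probability that $Z$ has at least $k$ singular values below $1/(20m)$ is at most $3\cdot2^{-kd}$.*

***Proof*** Condition on $V$ and on the restriction of $O$ to $V^\perp$. The restriction of $O$ to $V$ is then a uniformly random isometry onto blocks $p,\dots,P$.

Consider a second experiment, in which each new query is answered from $\mathsf Q_{a'}$. Here $a'=By$ if a vector was appended, and $a'=B(y-y^\perp)$ otherwise. Repeated queries receive their earlier answers. By (7) and Lemma 3, for every $O$, each transcript is at most three times as likely in the real experiment as in the second one.

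In the second experiment, both the test and the vector $a'$ are determined by the conditioning and by the images $Ov_i$ of the listed vectors. Hence each new image is conditionally uniform on the unit sphere orthogonal to the earlier images. Thus $(Ov_1,\dots,Ov_q)$ is a uniformly random frame, and Lemma 4 applies. □

### The Lower Bound

**Theorem 1** *Let $P\ge2$, $0<\beta\le1/2$ and $m\le M\le m^2/(200P^3)$. Suppose that a randomized classical algorithm with $M$ bits of memory finds a $\frac12$-optimal solution of (5) with probability at least $2/3$, for every $O$ and every $\beta$-oracle. Then in the worst case it makes at least*

$$\left(\frac{m^2}{200P^3M}\right)^{P-1}$$

*queries.*

***Proof*** Set

$$k=\lceil2M/d\rceil,\qquad J=\lfloor d/(8Pk)\rfloor,\qquad q=2PJk\le d/4.$$

Since $d\ge m/(2P)$ and $k\le3M/d$, one has $J\ge m^2/(200P^3M)\ge1$. It suffices to show that a deterministic algorithm making $T=kJ^{P-1}\le m^P$ queries succeeds on the random instance with probability less than $2/3$.

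Divide the run into consecutive *windows of level $p$*, each of length $kJ^{p-1}$. For a query $y\neq0$, write $\hat y=y/\|By\|$, so that $\|\hat y\|\le1$. Put $h_p=60m/\sigma_{p-1}$. Call a window of level $p$ *flat* if all its vectors $\hat y$ lie within $h_p$ of one subspace of dimension at most $k$. Windows of level 1 are trivially flat.

To each window of level $p+1$, attach the list and the matrix $Z$ defined above for the index $p$. The only window of level $P$ is the whole run, and the output is treated as its last submitted vector.

*A good event.* Within a window, the algorithm follows one of at most $2^M$ fixed strategies, according to its memory at the start. Apply Lemma 5 to all these strategies and all windows of levels $2,\dots,P-1$. Except with probability $3PT\,2^{M-kd}\le3Pm^P2^{-m}$, each of the corresponding matrices $Z$ has fewer than $k$ singular values below $1/(20m)$.

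The whole run follows a single fixed strategy. By Lemma 5 with $k=1$, its matrix has no such singular value, except with probability $3\cdot2^{-d}$. Finally, (6) gives $z^*\ge\|\Pi_Pb\|>1/(2\sqrt m)$, except with probability $2^{-d}$. These probabilities sum to less than $1/10$. Assume that none of the exceptions occurs.

*The list is short.* Consider a window of level $p+1$ whose $J$ subwindows are flat. Its normalized queries lie within $h_p$ of a subspace of dimension at most $Jk$. Suppose that $l\ge Jk$ of them cause a vector to be appended, and form the matrix whose columns are the corresponding $\Pi_V\hat y$.

By (7), the product of its singular values exceeds $(\zeta/(3\sigma_p))^l$. Its first $Jk$ singular values are at most $\sqrt m$, and the others are at most $\sqrt m\,h_p$. Therefore

$$R^{l/2}\le\left(\frac{\zeta R}{180m^{3/2}}\right)^l<h_p^{-Jk}\le R^{PJk}.$$

Hence $l<q$. The list has at most $q$ members, even when the output is included.

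*The window is flat.* Let $S=\mathrm{span}(v_1,\dots,v_q)$. For each submitted $y\ne0$, the component of $\hat y$ in $V^\perp$ has norm at most $1/\sigma_p$. By (7), $\Pi_V\hat y$ is within $\zeta/\sigma_p$ of some $u\in S$. Since $\|\Pi_p\hat y\|\le1/\sigma_p$, it follows that $\|\Pi_pu\|\le2/\sigma_p$.

Let $S_0\subseteq S$ correspond to the singular values of $Z$ below $1/(20m)$. Then $\mathrm{dist}(u,S_0)\le40m/\sigma_p$, and so

$$\mathrm{dist}(\hat y,S_0)\le h_{p+1}.\tag{8}$$

As $\dim S_0<k$, the window is flat.

By induction, (8) holds for the whole run, where $p=P-1$ and $S_0=\{0\}$. A feasible output $y\neq0$ therefore satisfies

$$b^\top y\le\|\hat y\|\le60m/R<1/(4\sqrt m)<z^*/2.$$

Neither such an output nor $y=0$ is $\frac12$-optimal. □

**Remark 1** With $\mathcal O(m^2)$ stored numbers and $\beta\le1/(C\sqrt m)$, problem (5) needs only $\mathcal O(m\log\kappa)$ classical queries. Maintain a matrix $X$ with $G=X^\top B^\top BX\preceq I$. Querying the columns of $X$ gives an estimate $\tilde G$ of $G$ with error at most $3\beta\sqrt m$. Replacing $X$ by $X(\tilde G+I/4)^{-1/2}$ preserves $G\preceq I$ and at least doubles $\lambda_{\min}(G)$ until it reaches $1/8$. A multiple of $X\tilde G^{-1}X^\top b$ is then $\frac12$-optimal.

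## Technical Results

This section solves a Newton system when only approximate values of its quadratic form and of its right-hand side are available.

An *$\alpha$-evaluator* for $H\succ0$ is a procedure that returns $x^\top Hx$ to within $\alpha$ whenever $\|x\|_H\le1$. Inputs whose norm is bounded by another constant are handled by rescaling, which changes the error by a constant factor. The same convention applies to the other procedures below. Arithmetic is in fixed point, and the word length is chosen in the proof of Theorem 2.

**Lemma 6** *Let $H\preceq\Lambda I$ have an $\alpha$-evaluator with failure amplitude $\delta$, and suppose that $\eta:=2\sqrt mK\alpha\le1$. Given $x$ with $\|x\|_H\le1$, the vector $Hx/\sqrt\Lambda$ can be returned to within Euclidean distance $\eta$. This takes four calls to the evaluator or its inverse and has failure amplitude $4\delta+\delta_0$. The evaluator's registers are used only as scratch.*

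***Proof*** The vector $g=Hx/\sqrt\Lambda$ has norm at most 1. For $z\in[0,1]^m$, the vector $z'=z/\sqrt{m\Lambda}$ satisfies $\|z'\|_H\le1$, and

$$g^\top z=\sqrt m\left(\left\|\tfrac{x+z'}2\right\|_H^2-\left\|\tfrac{x-z'}2\right\|_H^2\right).$$

Two calls evaluate this to within $2\sqrt m\,\alpha$. Apply Lemma 2. □

The next step is a polynomial filter that moves the top cluster down to the scale of the following one. Suppose that

$$\mathrm{spec}(H)\subseteq(0,\Lambda']\cup[\Lambda/W,\Lambda],\qquad a:=\Lambda'/\Lambda\le1,\qquad W\ge1.\tag{9}$$

Let $t\ge1$ be an integer with $\exp(-t/W)\le\sqrt a$. Define

$$\pi_i=\sqrt{\frac a{1+a}}\binom{2i}{i}\frac1{4^i(1+a)^i},\qquad c_i=\pi_i\ \ (i<t),\qquad c_t=\sum_{i\ge t}\pi_i,$$

and

$$\tau(\lambda)=\sum_{i=0}^tc_i(1-\lambda/\Lambda)^i,\qquad T=\tau(H),\qquad H'=THT.$$

**Lemma 7** *For each eigenvalue $\lambda$ of $H$, the corresponding eigenvalue $\lambda'=\lambda\tau(\lambda)^2$ of $H'$ satisfies*

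$$\frac1{\lambda'}\le\frac1\lambda+\frac1{\Lambda'},\qquad \lambda'\le\min\{\lambda,4\Lambda'\}.$$

***Proof*** The binomial series gives $\sum_{i\ge0}\pi_i(1-\lambda/\Lambda)^i=(1+\lambda/\Lambda')^{-1/2}$, and in particular $\sum_i\pi_i=1$. Consequently

$$(1+\lambda/\Lambda')^{-1/2}\le\tau(\lambda)\le\min\left\{1,\ (1+\lambda/\Lambda')^{-1/2}+(1-\lambda/\Lambda)^t\right\}.$$

This proves the first claim and $\lambda'\le\lambda$. If $\lambda>\Lambda'$, then $\lambda\ge\Lambda/W$, and so $\sqrt\lambda\,\tau(\lambda)\le\sqrt{\Lambda'}+\sqrt{\Lambda a}=2\sqrt{\Lambda'}$. □

The key point is that the filter can be applied without amplifying errors by a power of the gap $1/a$.

**Lemma 8** *Let $H$ satisfy (9) and have an $\alpha$-evaluator with failure amplitude $\delta$. Put $\Gamma=C\sqrt mKt^2$, and suppose that $\Gamma\alpha\le1$.*

*(a) Given $x$ with $\|x\|_{H'}\le1$, the vector $Tx$ can be returned with error at most $\Gamma\alpha$ in the $H$-norm.*

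*(b) $H'$ has a $\Gamma\alpha$-evaluator.*

*Each procedure makes at most $4t+1$ calls and has failure amplitude at most $(4t+1)\delta+t\delta_0$. Its garbage consists of $\mathcal O(t)$ vectors and the garbage of at most one call.*

***Proof*** Let $G=I-H/\Lambda$ and $\chi_i=1+a^{-1/2}\exp(-i/W)$. Let $\|\cdot\|_*$ be the norm obtained from $\|\cdot\|_H$ by replacing each eigenvalue $\lambda$ by $\min\{\lambda,\Lambda'\}$. By (9), every vector $v$ satisfies

$$\|G^iv\|_H\le\chi_i\|v\|_*\le\chi_i\sqrt{\Lambda'}\,\|v\|.\tag{10}$$

Expanding the product shows that

$$\sqrt a\,\chi_j\chi_{i-1-j}\le3\chi_i\qquad(0\le j<i).\tag{11}$$

Lemma 7 gives $\|x\|_*\le\sqrt2\,\|x\|_{H'}\le\sqrt2$.

Start from $x_0=x$. As long as $\|x_j\|_H\le2\chi_j$, Lemma 6 applied to $x_j/(2\chi_j)$ produces

$$x_{j+1}=Gx_j+\xi_j,\qquad \|\xi_j\|\le2\chi_j\eta/\sqrt\Lambda.$$

By (10) and (11),

$$\|x_i-G^ix\|_H\le2\eta\sum_{j<i}\sqrt a\,\chi_j\chi_{i-1-j}\le6\eta t\chi_i.$$

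Since $\eta\le1/(12t)$, this gives $\|x_i\|_H\le(\sqrt2+\frac12)\chi_i\le2\chi_i$. The induction therefore continues up to $i=t$.

Return $\sum_ic_ix_i$. One has $c_i\le\sqrt a$ for $i<t$, and $\chi_t\le2$, so $c_i\chi_i\le2$ for all $i$. The error in the $H$-norm is at most $12\eta t(t+1)$, which proves (a).

For (b), apply the evaluator for $H$ to this vector. Since $\|Tx\|_H=\|x\|_{H'}\le1$, the total error is $\mathcal O(\alpha+\eta t^2)$. The resource bounds follow from Lemma 6. □

**Theorem 2** *Let $L\ge1$ and $\delta\in(0,1)$. Let $2^L\ge\theta_1\ge\dots\ge\theta_P\ge2^{-L}$ be given, with $\mathrm{spec}(H)\subseteq\bigcup_p[\theta_p/w,\theta_p]$, and let $\|g\|_{H^{-1}}\le1$. Suppose that reversible classical circuits, possibly with oracle gates, return $x^\top Hx$ and $g^\top x$ to within*

$$\alpha=(2mwPL/\delta)^{-CP^2}$$

*whenever $\|x\|_H\le1$. Then a quantum circuit returns, with probability at least $1-\delta$, a vector within $1/200$ of $H^{-1}g$ in the $H$-norm.*

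*It makes at most $(C(w+P)L)^P$ calls. Apart from the calls, it uses $m\cdot\mathrm{poly}(w,P,L,\log(m/\delta))$ qubits and as many gates per call.*

***Proof*** Put $W=4(w+P)$, $t=\lceil W(L+1)\rceil$ and $H_1=H$. For $p<P$, let $T_p$ be the filter for $H_p$ with $\Lambda=4\theta_p$ and $\Lambda'=\theta_{p+1}$, and let $H_{p+1}=T_pH_pT_p$. All these matrices are polynomials in $H$.

*Spectra.* The eigenvalue $\lambda_p$ of $H_p$ that corresponds to an eigenvalue $\lambda$ of $H$ satisfies

$$\lambda_p\le\min\{\lambda,4\theta_p\},\qquad \frac1{\lambda_p}\le\frac1\lambda+\frac{p-1}{\theta_p}.\tag{12}$$

This is clear for $p=1$. Suppose that it holds for some $p<P$. Either $\lambda\le\theta_{p+1}$, and then $\lambda_p\le\theta_{p+1}$, or $\lambda\ge\theta_p/w$, and then $\lambda_p\ge4\theta_p/W$. So (9) holds, and Lemma 7 gives (12) for $p+1$. In particular, with $\Lambda=4\theta_P$,

$$(\Lambda/W)I\preceq H_P\preceq\Lambda I.$$

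*Procedures.* By Lemma 8(b), $H_p$ has a $\Gamma^{p-1}\alpha$-evaluator that makes at most $(4t+1)^{p-1}$ calls. Let $T=T_1\cdots T_{P-1}$, so that $H_P=THT$. Note that $\|T_1\cdots T_{p-1}v\|_H=\|v\|_{H_p}$. Applying Lemma 8(a) at levels $P-1,\dots,1$ therefore returns $Tu$ with $H$-norm error $\mathcal O(P\Gamma^{P-1}\alpha)$ whenever $\|u\|_{H_P}\le1$.

*Solution.* The vector $u^*=H_P^{-1}Tg$ satisfies $Tu^*=H^{-1}g$ and $\|u^*\|_{H_P}\le1$. The vector $\bar g=Tg/\sqrt\Lambda$ has norm at most 1, and

$$\bar g^\top z=\sqrt m\;g^\top T\big(z/\sqrt{m\Lambda}\big).$$

Lemma 2 thus returns $\bar g$ with error $\mathcal O(P\Gamma^P\alpha)$. Starting at $u=0$, perform $\lceil7W\rceil$ steps of

$$u\leftarrow u+\bar g/\sqrt\Lambda-H_Pu/\Lambda,$$

using Lemma 6 for the products. Each step contracts $\|u-u^*\|_{H_P}$ by $1-1/W$ and adds an error $\mathcal O(P\Gamma^P\alpha)$. In particular, $\|u\|_{H_P}\le3$ throughout. Applying $T$ gives an output whose $H$-norm error is at most

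$$\exp(-7)+\mathcal O(WP\Gamma^P\alpha).\tag{13}$$

*Resources.* There are $\mathcal O(W(4t+1)^{P-1})$ calls, and the failure amplitude is at most a constant times this number times $\delta_0$. Choose $\delta_0=\delta/(CW(4t+1)^P)$. Then $\Gamma=(2mwPL/\delta)^{\mathcal O(P)}$, and the stated $\alpha$ makes (13) smaller than $1/400$.

All scaling factors, and all vector norms on valid branches, are at most $(2^Lmwt)^{\mathcal O(1)}$. With words of $\mathcal O(L+\log(1/\alpha))$ bits, each rounding error is therefore negligible against the error allowed at the same step.

By Lemma 8, the garbage of the evaluator at level $p$ consists of $\mathcal O(pt)$ vectors. Passing to the next level adds two such garbage registers and $\mathcal O(1)$ vectors to the shared scratch. Hence $\mathcal O(P^2t)$ vectors suffice in total. Each call is accompanied by $\mathcal O(1)$ vector operations and coordinatewise Fourier transforms on average. □

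## A QIPM Without QRAM

Algorithm 1 follows the dual central path. It stores only $y$, so the equation $A^\top y+s=e$ holds exactly whatever errors occur. The cluster locations are unknown, so all dyadic choices are tried and the best resulting point is kept.

Recall that $L=\log_2(2mr\kappa/\epsilon)$. Let $\Theta$ be the set of nonincreasing $P$-tuples of powers of two in $[r^{-2},100r^2\kappa/\epsilon^2]$. Then $|\Theta|\le(CL)^P$.

**Algorithm 1** Multilevel quantum interior point method

Set $y=0$ and $\mu=50$.

**while** $b^\top y<2r\mu/\epsilon$, for at most $C\sqrt rL$ iterations:

1. Set $\mu\leftarrow\mu/(1+1/(25\sqrt r))$.
2. For each tuple in $\Theta$, run the circuit of Theorem 2 with width $3w$, $H=H(y)$ and $g=-\nabla f_\mu(y)$. Its output $\Delta y$ gives a candidate $y'=y+\Delta y$.
3. Reject $y'$ if $\|\tilde a(y')\|>2r$ or $\lambda_{\min}(e-\tilde a(y'))<\epsilon/(10r)$.
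4. Replace $y$ by the remaining candidate, if any, that minimizes $-b^\top y'/\mu-\ln\det(e-\tilde a(y'))$.

**return** $y$

Candidates are processed one at a time, and only the best so far is stored.

### Convergence

Call a pair $(y,\mu)$ *centered* if $\mu\ge\epsilon z^*/(5r)$ and $f_\mu(y)-f_\mu(y(\mu))\le10^{-3}$. For such a pair, Lemma 1 gives $\nu\le0.046$ and $\|y-y(\mu)\|_{H(y)}\le0.05$. Together with (4) and the identity $b^\top(y(\mu)-y)=\langle x(\mu),s(y)-s(y(\mu))\rangle$, this yields

$$\lambda_{\min}(s(y))\ge\frac\epsilon{7r},\qquad z^*-b^\top y\le2r\mu.\tag{14}$$

**Lemma 9** *Let $\beta\le(2r/\epsilon)^{-C}$. Suppose that, in each iteration starting from a centered pair, some $\Delta y$ is within $1/200$ of the Newton step in the $H(y)$-norm. Then all iterates are centered, and Algorithm 1 returns an $\epsilon$-optimal solution.*

***Proof*** The initial decrement is at most $1/50$, and $z^*\le r$, so the initial pair is centered.

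Suppose that $(y,\mu)$ is centered and that $b^\top y<2r\mu/\epsilon$. By (14), $z^*<4r\mu/\epsilon$, so the updated parameter is still at least $\epsilon z^*/(5r)$. With $c=1/(25\sqrt r)$, the updated gradient is $(1+c)\nabla f_\mu(y)-cAs^{-1}$. The new decrement is therefore at most $1.04\cdot0.046+0.04<0.09$.

By Lemma 1(b), the exact Newton step reduces the decrement below $0.01$. By Lemma 1(c), the accurate candidate is within $0.0055$ of the resulting point in its local norm. The gap of that candidate is thus at most

$$\omega_*(0.01)+0.01\cdot0.0055+\omega_*(0.0055)<2\cdot10^{-4}.$$

By (14), it survives Step 3.

Every surviving candidate has $\|A^\top y'\|\le4r$, so its slack is known to within $4\beta r$. It is therefore strictly feasible, and Step 4 evaluates $f_\mu(y')$ to within $10^{-4}$. The selected candidate has gap below $10^{-3}$, so the new pair is centered.

Since $\mu\ge\epsilon/(5r\sqrt\kappa)$ throughout, the stopping test is met within $\mathcal O(\sqrt rL)$ iterations. At that point (14) gives $z^*-b^\top y\le\epsilon\,b^\top y\le\epsilon z^*$. □

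### Implementing the Newton System

**Proposition 1** *Let (2) be $(P,w)$-clustered, let $\beta\le(2r/\epsilon)^{-C}$, and let an iteration start from a centered pair. Then $\|g\|_{H^{-1}}\le1$ in Step 2, and some tuple in $\Theta$ covers the spectrum of $H$ with width $3w$. Moreover, for $\|x\|_H\le1$, the values $x^\top Hx$ and $g^\top x$ can be computed reversibly to within $\beta(2r/\epsilon)^{\mathcal O(1)}$, using $\mathcal O(1)$ queries and Jordan products.*

***Proof*** The first claim was shown in the proof of Lemma 9.

By (14), the spectrum of $H(y)$ lies in $[r^{-2},49r^2\kappa/\epsilon^2]$. By Lemma 1(c), its ordered eigenvalues differ from those at the central point by factors between $0.95^2$ and $0.95^{-2}$. They therefore fall into at most $P$ groups of ratio at most $1.25w$. Rounding the largest member of each group up to a power of two, and repeating entries if necessary, gives the required tuple.

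Put $u=A^\top x$. Then

$$x^\top Hx=\langle u,Q_{s^{-1}}u\rangle,\qquad g^\top x=b^\top x/\mu-\langle s^{-1},u\rangle.$$

If $\|x\|_H\le1$, then $\|u\|\le r$. The oracle thus gives both $u$ and $s$ to within $\beta r$. By (14), the two expressions are Lipschitz in $(u,s)$ near these values, with constant $(2r/\epsilon)^{\mathcal O(1)}$. The inverse of the approximate slack is computed classically, once per iteration. □

### Running Time Analysis

**Theorem 3** *Let (2) satisfy (3) and be $(P,w)$-clustered at accuracy $\epsilon$. Given a $\beta$-oracle with*

$$\beta\le(2mrwPL/\epsilon)^{-CP^2},$$

*Algorithm 1 returns a classical description of an $\epsilon$-optimal solution with probability at least $2/3$, using at most*

$$\sqrt r\,\big(C(w+P)L\big)^{2P+1}$$

*queries.*

*If $\mathcal K$ is a product of second-order cones and half-lines, it uses $n\cdot\mathrm{poly}(w,P,L)$ qubits and classical bits, and as many gates and bit operations per query. For any other symmetric cone, the time and space for $\mathcal O(1)$ Jordan products and spectral decompositions per query are added.*

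***Proof*** Apply Theorem 2 with $\delta=1/(CrL)$ and with $L$ replaced by a constant multiple. By Proposition 1, its hypotheses hold for at least one tuple in each iteration. A union bound over the iterations shows that the assumption of Lemma 9 holds with probability at least $2/3$.

There are $\mathcal O(\sqrt rL)$ iterations, at most $(CL)^P$ tuples per iteration, and at most $(C(w+P)L)^P$ queries per tuple. The quantum workspace is measured and reset after each tuple. For second-order cones and half-lines, all Jordan operations take $\mathcal O(n)$ arithmetic operations. □

**Corollary 1** *Consider the task of finding a $\frac12$-optimal solution of (5) from a $\beta$-oracle.*

*(a) For each fixed $P\ge2$, there is a choice of $\beta$ with $\kappa,1/\beta\le\mathrm{poly}(m)$ for which Algorithm 1 uses $\mathrm{polylog}(m)$ queries, $\widetilde{\mathcal O}(m)$ gates, and $\widetilde{\mathcal O}(m)$ qubits and bits. Every classical algorithm with $m^{1+o(1)}$ bits of memory needs $m^{P-1-o(1)}$ queries.*

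*(b) For each fixed $\gamma\in(0,1)$, there are choices of $P$ and $\beta$ with $\log\kappa,\log(1/\beta)\le\mathrm{polylog}(m)$ for which Algorithm 1 uses $\mathcal O(m^{1+\gamma})$ gates and queries, and $\widetilde{\mathcal O}(m)$ qubits and bits. Every classical algorithm with $m^{2-\gamma}$ bits of memory needs $m^{\Omega(\log m/\log\log m)}$ queries.*

***Proof*** Here $r=2$, $n=m+1$, $w=2304$ and $L=\mathcal O(P^2\log m+P\log(1/\beta))$.

For (a), take $\beta=m^{-2CP^2}$. Then $L=\mathcal O(\log m)$, and Theorems 1 and 3 both apply for large $m$.

For (b), take $P=\lfloor\gamma\ln m/(20\ln\ln m)\rfloor$ and $\beta=\exp(-\ln^4m)$. Then $L=\mathcal O(\ln^5m)$, and the precision requirement of Theorem 3 holds for large $m$. The number of quantum queries is at most

$$(\ln m)^{7(2P+1)}\le m^{0.7\gamma}\ln^7m.$$

Theorem 1 gives the classical lower bound $(m^\gamma/(200P^3))^{P-1}$. □

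**Remark 2** Replacing Lemma 2 by $m$ evaluations at the coordinate vectors turns Algorithm 1 into a classical method. In case (a) it uses $\widetilde{\mathcal O}(m)$ bits and $\widetilde{\mathcal O}(m^P)$ queries. The classical query exponent at nearly linear memory thus lies between $P-1$ and $P$.

## Conclusion

For Newton matrices with a bounded number of eigenvalue clusters of bounded width, a QIPM can dispense with QLSAs, tomography and QRAM, and can depend only polylogarithmically on the condition number. When the number of clusters grows slowly, the same method is superpolynomially faster than every classical algorithm that has the same inexact oracle and $m^{2-\gamma}$ bits of memory.

The lower bound relies on the input model. It does not apply when $A$ is given explicitly, as in [6], or when products with both $A$ and $A^\top$ are available. With exact data, linear systems can be solved classically in polynomial time and nearly linear space [18]. It remains open whether the exponential dependence on $P$ in Theorem 3 is necessary for quantum algorithms with subquadratic memory. If it could be made polynomial, Theorem 1 would yield an exponential separation.
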